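# Mixture Decompositions of Prescribed Accuracy using Binary Interaction Models of Fixed Order $k\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixtures of $m$ distributions of $N$ binary variables, each taken from the closure of the $k$-interaction exponential family, which has dimension $d=\sum_{j=1}^k\binom Nj$. Let $k\ge2$ be fixed, let $N$ be sufficiently large, and let $0\le\varepsilon\le N/(2k)$. We show that the smallest $m$ for which these mixtures approximate every distribution within Kullback–Leibler divergence $\varepsilon$ equals
$$\frac{2^N}{d}\,\min\Big\{1,\ \frac{-\log(1-e^{-\varepsilon})}{\log d}\Big\}$$
up to absolute constant factors. For fixed $\varepsilon>0$ the order is thus $2^N/(d\log d)$, a factor $\log d$ below the value suggested by counting parameters. The upper bound uses a decomposition of the sample space which is adapted to the target distribution. We also show that, for all $1\le k<N$, at least $2^N/(d+1)$ components are needed to represent just the $(k+1)$-interaction family.

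## 1 Introduction

The size of a mixture model can be traded against the complexity of its components and against the accuracy demanded of it. This paper quantifies the trade for components with interactions of bounded order, such as Ising models.

Let $\mathcal X=\{0,1\}^N$, and let $\overline{\mathcal P}$ be the set of probability distributions on $\mathcal X$. Write $I_k$ for the space of real functions on $\mathcal X$ given by polynomials of degree at most $k$. The $k$-interaction family is $\mathcal E^k=\{p\propto e^f: f\in I_k\}$, and its dimension is $d=\sum_{j=1}^k\binom Nj$. Our models are
$$\mathcal M^k_m:=\Big\{\sum_{j=1}^m\alpha_jf_j:\ f_j\in\overline{\mathcal E^k},\ \alpha_j\ge0,\ \sum_j\alpha_j=1\Big\}.$$
Logarithms are natural, and $D(p\|q)=\sum_xp(x)\log(p(x)/q(x))$. Define $m_k(N,\varepsilon)$ as the smallest $m$ such that every $p\in\overline{\mathcal P}$ satisfies $D(p\|q)\le\varepsilon$ for some $q\in\mathcal M_m^k$. The case $\varepsilon=0$ asks for $\mathcal M^k_m=\overline{\mathcal P}$.

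Montúfar (2010) studied this case by covering $\mathcal X$ with S-sets. These are sets on which a mixture component can be prescribed freely. He proved that $m_1(N,0)=2^{N-1}$ and, in his Theorem 18, that
$$m_k(N,0)\le\frac{2^N}{2^k-1}-\Big\lfloor\frac d{2^{k+1}-3}\Big\rfloor+2 .$$
The journal version, Montúfar (2013), lowers this to $\lceil2^{N-1}/(2^k-1)\rceil$. Counting parameters gives $m_k(N,0)\ge2^N/(d+1)$.

Positive errors were studied by Montúfar, Rauh & Ay (2011, 2013). They bound the maximal divergence from $\mathcal M^1_m$ by $\log(2^{N-1}/m)$ when $m\le2^{N-1}$ is a power of two. For fixed $k$ and $\varepsilon$, all these upper bounds on $m$ have order $2^N$. In the other direction, Rauh (2013) showed that the maximal divergence from an exponential family of dimension $n$ is at least $\log(|\mathcal X|/(n+1))$. This does not apply to mixtures, and a dimension count says nothing about them once an error is allowed.

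Put $\rho(\varepsilon):=-\log(1-e^{-\varepsilon})$, with $\rho(0)=\infty$. Our main result, Theorem 9, states that for $k\ge2$, $N\ge N_0(k)$ and $0\le\varepsilon\le N/(2k)$,
$$c_1\,\frac{2^N}d\min\Big\{1,\frac{\rho(\varepsilon)}{\log d}\Big\}\ \le\ m_k(N,\varepsilon)\ \le\ c_2\,\frac{2^N}d\min\Big\{1,\frac{\rho(\varepsilon)}{\log d}\Big\},$$
where $c_1,c_2>0$ do not depend on $k$, $N$ or $\varepsilon$. Up to these constants there are three regimes:

| error | number of components |
|---|---|
| $0\le\varepsilon\le1/d$ | $2^N/d$ |
| $1/d\le\varepsilon\le1/2$ | $2^N\log(1/\varepsilon)/(d\log d)$ |
| $1/2\le\varepsilon\le N/(2k)$ | $2^Ne^{-\varepsilon}/(d\log d)$ |

For fixed $k\geq 2$, the upper bound for exact representation therefore drops by a factor of order $N^k$. At any fixed positive error it drops by a factor of order $N^k\log N$, and this is optimal. An S-set has at most $d+1$ elements, so the factor $\log d$ cannot be obtained by covering $\mathcal X$ with S-sets.

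A small example shows where this factor comes from. The function $t\mapsto t^2-2\sigma t$ on $\{0,\dots,K-1\}$ has its minimum at $t=\sigma$. Hence a single coefficient can decide which of $K$ portions of the sample space receives mass, and in that role it carries $\log_2K$ bits. We show that a component from $\overline{\mathcal E^k}$ can make $\Omega(d)$ such decisions independently, each among $d^{\Omega(1)}$ portions. We label each portion by a rounded version of the conditional distribution of the target on it. A component then collects portions whose labels it can reproduce, and needs only one further parameter for the mass of each portion.

Several ingredients are borrowed. Quadratic penalties for logical gates are due to Rosenberg (1975). The triangular system of Lemma 2 is a version of the coin weighing constructions of Lindström (1965) and Cantor & Mills (1966); see Bshouty (2009) for the Fourier point of view. Grouping short blocks by their pattern is Lupanov's (1958) device from circuit synthesis. The lower bound estimates the likelihood sum of Shtarkov (1987) by the method of types. The limiting argument of Theorem 11 is of the tropical kind that Draisma (2008) and Montúfar & Morton (2017) use to compute dimensions.

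## 2 Preparations

We first explain how a Boolean circuit decomposes the sample space. Then we collect three auxiliary constructions.

A *circuit* with input $y\in\{0,1\}^r$ is a list of *gates* $z_1,\dots,z_g$, each of which is the product of two previously available *wires*. The wires are the constants $0,1$, the input bits, the gates, and their negations. The *size* of the circuit is $r+g$.

Given $t$ wires, the indicator functions of their $2^t$ joint values can be computed with at most $2^{t+1}$ gates, by adding one wire at a time. Any Boolean function of the $t$ wires is a disjunction of such indicators, so it costs at most $2^{t+2}$ gates.

For a given circuit and a given $k$, let $V\subseteq\mathbf R^{\{0,1\}^r}$ be the span of all products of $k$ wires. Let $\mathcal E_V=\{p\propto e^f:f\in V\}$ be the corresponding exponential family on the inputs.

**Lemma 1. (Decomposition by a circuit)** *Let $k\ge2$, and consider a circuit of size at most $N$ with $r$ input bits. There is a partition of $\mathcal X$ into $2^{N-r}$ sets $\mathcal Y_v$, each projecting bijectively onto $\{0,1\}^r$, such that every element of $\overline{\mathcal E_V}$, regarded as a distribution on $\mathcal Y_v$, belongs to $\overline{\mathcal E^k}$.*

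*Proof of Lemma 1.* Add constant gates until the size is $N$, and write $x=(y,z)$. Let $\phi(y)$ be the vector of gate values, and put
$$\mathcal Y_v=\{(y,\phi(y)\oplus v):y\in\{0,1\}^r\},\qquad v\in\{0,1\}^{N-r}.$$
These sets partition $\mathcal X$. Flipping coordinates preserves $I_k$, so it suffices to treat $v=0$.

Read every wire as an affine function of $x$, and let $\alpha_i,\beta_i$ be the wires entering gate $i$. For binary values, $\alpha\beta-2\alpha z-2\beta z+3z$ is non-negative and vanishes exactly when $z=\alpha\beta$. Hence
$$G=\sum_i(\alpha_i\beta_i-2\alpha_iz_i-2\beta_iz_i+3z_i)\in I_2$$
is non-negative with zero set $\mathcal Y_0$.

Every $f\in V$ is the restriction to $\mathcal Y_0$ of some $\tilde f\in I_k$. As $\lambda\to\infty$, the normalization of $e^{\tilde f-\lambda G}$ converges to the distribution on $\mathcal Y_0$ proportional to $e^f$. Taking closures finishes the proof. □

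The next lemma lets about $8^h$ Boolean functions report an $h$-bit integer at each of $8^h$ locations, with interference in one direction only.

**Lemma 2. (Coin weighing functions)** *For $h\ge1$ there are at most $8^h+h(27/4)^h$ Boolean functions of $(S,t)\in2^{[3h]}\times\{0,\dots,2^h-1\}$ whose linear span contains functions $\Lambda_R$, $R\subseteq[3h]$, with*
$$\Lambda_R(R,t)=t,\qquad\Lambda_R(S,t)=0\quad\text{if }R\not\subseteq S\text{ or }t=0 .$$

*Proof of Lemma 2.* For $|R|\le h$ take the products of $\mathbb 1[S=R]$ with the $h$ binary digits of $t$, and put $\Lambda_R=t\,\mathbb 1[S=R]$. The number of such $R$ is at most $2^h\sum_i\binom{3h}i2^{-i}=(27/4)^h$.

A set $S$ with $|S|>h$ has at least $2^h$ subsets of even size. Let $\mathcal G(S,t)$ consist of $t$ of them. For $|S|\le h$ let $\mathcal G(S,t)$ be empty. Take the $8^h$ functions $\zeta_U(S,t)=\mathbb 1[U\cap S\in\mathcal G(S,t)]$, $U\subseteq[3h]$, and for $|R|>h$ put
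$$\Lambda_R=2^{|R|-3h}\sum_U(-1)^{|U\cap R|}\zeta_U .$$
This vanishes for $t=0$. If $i\in R\setminus S$, the terms for $U$ and $U\triangle\{i\}$ cancel. If $S=R$, each member of $\mathcal G(S,t)$ arises from $2^{3h-|R|}$ sets $U$, all with positive sign, so the value is $t$. □

**Lemma 3. (Isolated pairs)** *For every $k\ge2$ there is a $C_0$ with the following property. If $C\ge C_0$, there are at least $\frac19\binom Ck$ pairs $(T_u,T'_u)$ of disjoint $k$-subsets of $[C]$ such that, for $u^*\ne u$, neither $T_{u^*}$ nor $T'_{u^*}$ is contained in $T_u\cup T'_u$.*

This lemma is what keeps our constants independent of $k$. Its proof is in the Appendix.

**Lemma 4. (Rounding)** *Let $0<\delta\le1$. There is a list of at most $(11/\delta)^B$ distributions on $[B]$ such that every distribution $\pi$ on $[B]$ satisfies $\pi\le(1+\delta)\tau$ for some $\tau$ in the list.*

*Proof of Lemma 4.* Put $t=B\lceil1/\delta\rceil$, and list all distributions whose values are multiples of $1/(t+B)$. Their number is at most
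$$\binom{t+2B}B\le\big(e(\lceil1/\delta\rceil+2)\big)^B\le(11/\delta)^B .$$
Since $\sum_w\lceil t\pi(w)\rceil\le t+B$, some listed $\tau$ has $(t+B)\tau(w)\ge t\pi(w)$ for all $w$. Finally, $B/t\le\delta$. □

We write $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$ for the total variation distance. We use three standard inequalities:

- Pinsker's inequality, $2\|p-q\|^2\le D(p\|q)$.
- Le Cam's inequality, $\sum_x\sqrt{p(x)q(x)}\le(1-\|p-q\|^2)^{1/2}$.
- Chernoff's inequality, $\Pr(Z\ge2\mathbf EZ)\le e^{-\mathbf EZ/3}$ for a binomial variable $Z$.

## 3 Mixture Decompositions

The following proposition describes the mixture components that we use. One should think of $a$ as an address, of $s$ as one of the portions available at that address, and of $w$ as a point within the portion.

**Proposition 5. (Independent selections)** *Let $k\ge2$ and $N\ge N_0(k)$. There are binary cubes $\mathcal A$ and $\mathcal S$ with*
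$$d/21\le|\mathcal A|\le d,\qquad K:=|\mathcal S|\ge d^{1/17},$$
*for which the following holds. For every binary cube $\mathcal W$ with $1\le|\mathcal W|\le\log K$, there is a circuit of size at most $N$ with input set $\mathcal A\times\mathcal S\times\mathcal W$ such that $\overline{\mathcal E_V}$ contains all distributions*
$$f(a,s,w)=\mu(a)\,\mathbb 1[s=\sigma(a)]\,\tau_s(w).\tag{1}$$
*Here $\sigma:\mathcal A\to\mathcal S$ is any map, $\mu$ is any distribution on $\mathcal A$, and the $\tau_s$ are any distributions on $\mathcal W$.*

The proof is in the Appendix. Below, $N_0(k)$ is increased whenever necessary.

### Sufficient numbers of components

**Theorem 6. (Mixtures dominating a given distribution)** *Let $k\ge2$, $N\ge N_0(k)$ and $0\le\delta\le1$. There is an integer*
$$m\le\frac{42\cdot2^N}d\,\min\Big\{1,\frac{68\log(11/\delta)}{\log d}\Big\}$$
*such that every $p\in\overline{\mathcal P}$ satisfies $p\le(1+\delta)q$ for some $q\in\mathcal M^k_m$. For $\delta=0$ the minimum is read as $1$, and $q=p$.*

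*Proof of Theorem 6.*

1. Take $\mathcal A$, $\mathcal S$ and $K$ from Proposition 5. Let $B$ be the largest power of two with $(11/\delta)^B\le\sqrt K$, and put $B=1$ if there is none or if $\delta=0$. Then
$$\max\Big\{1,\frac{\log K}{4\log(11/\delta)}\Big\}\le B\le\log K .\tag{2}$$
Use the circuit for $|\mathcal W|=B$. There is a list $(\tau^i)_{i\in\mathbf Z_L}$ with $L\le\sqrt K$ such that every distribution on $\mathcal W$ is bounded by some $(1+\delta)\tau^i$. For $B=1$ take $L=1$; otherwise use Lemma 4.

2. Consider first a distribution $p(a,s,w)=p(a,s)\,p(w\mid a,s)$ on the input set, with arbitrary conditionals where $p(a,s)=0$. Choose labels $\iota(a,s)\in\mathbf Z_L$ with $p(\cdot\mid a,s)\le(1+\delta)\tau^{\iota(a,s)}$. Then
$$q(a,s,w):=p(a,s)\,\tau^{\iota(a,s)}(w)$$
is a distribution with $p\le(1+\delta)q$.

3. Choose shifts $\eta(s)\in\mathbf Z_L$ independently and uniformly, and give $(a,s)$ the colour $\iota(a,s)-\eta(s)$. For a fixed address and a fixed colour, the number of $s$ receiving that colour is binomial with mean $K/L\ge\sqrt K$. The probability that any of these numbers reaches $2K/L$ is at most
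$$|\mathcal A|\,L\,e^{-\sqrt K/3}\le K^{18}e^{-\sqrt K/3}<1 .$$
Fix shifts for which none does.

4. Each colour class can now be split into at most $2K/L$ sets, each containing at most one pair $(a,s)$ for every $a$. This partitions $\mathcal A\times\mathcal S$ into at most $2K$ sets. If $\mathcal Z$ is one of them and has colour $i$, then the part of $q$ on $\mathcal Z\times\mathcal W$ is
$$\mathbb 1_{\mathcal Z}(a,s)\,p(a,s)\,\tau^{\,i+\eta(s)}(w).$$
This is a non-negative multiple of a distribution of the form (1). So $q$ is a mixture of at most $2K$ elements of $\overline{\mathcal E_V}$.

5. For $p\in\overline{\mathcal P}$, apply steps 2–4 to the conditional distribution of $p$ on each set $\mathcal Y_v$ of Lemma 1 that has positive mass. Mix the results with weights $p(\mathcal Y_v)$. Since $2^r=|\mathcal A|KB$, the number of components is at most
$$m=2^{N-r}\cdot2K=\frac{2^{N+1}}{|\mathcal A|B}\le\frac{42\cdot2^N}{dB}.$$
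Now use (2) and $\log K\ge\frac1{17}\log d$. □

### Necessary numbers of components

The natural parameters of a component are unbounded, and the construction above uses very large ones. We therefore count values of sufficient statistics instead of discretizing parameters.

**Lemma 7. (Likelihood sums)** *For $1\le k\le N$ and all integers $m,t\ge1$,*
$$\Sigma_t:=\sum_{x^1,\dots,x^t\in\mathcal X}\ \sup_{q\in\mathcal M^k_m}\prod_{i=1}^tq(x^i)\ \le\ \big(e(1+t/m)\big)^{m(d+1)} .$$

*Proof of Lemma 7.* By continuity we may take the components $f_1,\dots,f_m$ in $\mathcal E^k$. Expanding the product over the hidden labels $y^i\in[m]$ gives
$$\Sigma_t\le\sum_{(x^i,y^i)_i}\ \sup_{\alpha,f}\ \prod_i\alpha_{y^i}f_{y^i}(x^i).$$
Let $A_x\in\{0,1\}^d$ list the values at $x$ of the non-constant multilinear monomials of degree at most $k$. The last product depends on the labelled sample only through
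$$t_y=|\{i:y^i=y\}|\qquad\text{and}\qquad\sum_{i:\,y^i=y}A_{x^i}\in\{0,\dots,t_y\}^d,\qquad y\in[m].$$
Group the labelled samples into classes according to these data. For every $(\alpha,f)$ the members of a class have equal probability, which is therefore at most the reciprocal of the size of the class. So each class contributes at most $1$. The number of classes is at most
$$\sum_{t_1+\dots+t_m=t}\ \prod_y(t_y+1)^d\le\binom{t+m}m(1+t/m)^{md},$$
and $\binom{t+m}m\le(e(1+t/m))^m$. □

We need one elementary implication. For $a,b\ge1$ and $u\ge0$,
$$u\le a\big(1+\log(1+bu)\big)\quad\Longrightarrow\quad u\le2a\log(2ab)+1 .\tag{3}$$
It follows from $\log(1+bu)\le\log b+\log(1+u)\le\log(2ab)+\frac{1+u}{2a}-1$.

**Theorem 8. (Lower bounds for approximation)** *Let $1\le k\le N$ and $d\ge20$.*

- *If $\varepsilon\geq0$ and every $p\in\overline{\mathcal P}$ has some $q\in\mathcal M^k_m$ with $D(p\|q)\le\varepsilon$, then*
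$$m\ge\frac{2^Ne^{-\varepsilon}}{17\,d\log d}.$$
- *If $0<\theta\le1/144$ and every $p\in\overline{\mathcal P}$ has some $q\in\mathcal M^k_m$ with $\|p-q\|\le\theta$, then*
$$m\ge\frac{2^N\log(1/\theta)}{27\,d\log(d/\theta)}.$$

*Proof of Theorem 8.* For the first item put $t=\lfloor2^Ne^{-\varepsilon-1}\rfloor$. If $t=0$ the claim is trivial, so assume $t\ge1$. Then $t\ge2^Ne^{-\varepsilon}/(2e)$.

Given $x^1,\dots,x^t$ with empirical distribution $\hat p$, choose $q\in\mathcal M_m^k$ with $D(\hat p\|q)\le\varepsilon$. Then
$$\prod_iq(x^i)=e^{-tD(\hat p\|q)}\prod_i\hat p(x^i)\ge e^{-t\varepsilon}t^{-t}.$$
Summing over all samples gives $\Sigma_t\ge(2^Ne^{-\varepsilon}/t)^t\ge e^t$. By Lemma 7, $u=t/m$ satisfies the hypothesis of (3) with $a=d+1$ and $b=1$. Hence
$$t/m\le2(d+1)\log(2d+2)+1\le3d\log d,$$
and the claim follows from $6e<17$.

For the second item take a maximal set $p_1,\dots,p_M\in\overline{\mathcal P}$ with pairwise distances greater than $3\theta$. The balls of radius $3\theta$ around these points cover $\overline{\mathcal P}$. Put $n=2^N-1$ and delete one coordinate. The simplex then has volume $1/n!$, and each ball lies in an $\ell_1$-ball of volume $(12\theta)^n/n!$. Since $12\theta\le\sqrt\theta$,
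$$H:=\log M\ge n\log\frac1{12\theta}\ge\frac{2^N}3\log\frac1\theta .$$

Choose $q_i\in\mathcal M^k_m$ with $\|p_i-q_i\|\le\theta$. The $q_i$ have pairwise distances greater than $\theta$. Put $t=\lceil2H/\theta^2\rceil\le3H/\theta^2$. For $i\ne j$, Le Cam's inequality gives
$$\sum_{\mathcal X^t}\min\{q_i^{\otimes t},q_j^{\otimes t}\}\le\Big(\sum_{\mathcal X}\sqrt{q_iq_j}\Big)^t\le e^{-t\theta^2/2}\le\frac1M .$$
Non-negative numbers satisfy $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\min\{a_i,a_j\}$. Therefore
$$\Sigma_t\ge M-\frac1M\binom M2\ge\frac M2\ge e^{H/2}.$$
By Lemma 7, $u=H/m$ satisfies the hypothesis of (3) with $a=2(d+1)$ and $b=3/\theta^2$. Since $12(d+1)\le d^2$,
$$H/m\le4(d+1)\log\frac{12(d+1)}{\theta^2}+1\le9d\log\frac d\theta .$$
Together with the lower bound on $H$, this is the claim. □

### The number of components at a given accuracy

**Theorem 9. (Optimal order of the number of components)** *There are absolute constants $c_1,c_2>0$ such that, for every $k\ge2$, every $N\ge N_0(k)$ and every $0\le\varepsilon\le N/(2k)$,*
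$$c_1\,\frac{2^N}d\min\Big\{1,\frac{\rho(\varepsilon)}{\log d}\Big\}\le m_k(N,\varepsilon)\le c_2\,\frac{2^N}d\min\Big\{1,\frac{\rho(\varepsilon)}{\log d}\Big\}.$$
*The upper bound also holds if $D(p\|q)\le\varepsilon$ is replaced by the stronger requirement $p\le e^\varepsilon q$.*

*Proof of Theorem 9.* For $0<\varepsilon\le1$ we have
$$\max\{0.45,\ \log(1/\varepsilon)\}\le\rho(\varepsilon)\le\log(2/\varepsilon),$$
and for all $\varepsilon>0$ we have
$$e^{-\varepsilon}\le\rho(\varepsilon)\le e^{-\varepsilon}/(1-e^{-\varepsilon}).$$

*Lower bound.* For $\varepsilon\ge144^{-2}$, $\rho(\varepsilon)$ is at most a constant multiple of $e^{-\varepsilon}$, so the first item of Theorem 8 suffices. For $0<\varepsilon<144^{-2}$, Pinsker's inequality lets us apply the second item with $\theta=\sqrt\varepsilon$. Here $\log(1/\theta)\ge\rho(\varepsilon)/4$, and
$$\frac{\log(1/\theta)}{\log(d/\theta)}\ge\frac12\min\Big\{1,\frac{\log(1/\theta)}{\log d}\Big\}.$$
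For $\varepsilon=0$ let $\theta\to0$ in the second item.

*Upper bound.* For $\varepsilon\le1$ apply Theorem 6 with $\delta=\varepsilon$, using $1+\varepsilon\le e^\varepsilon$ and $\log(11/\varepsilon)\le7\rho(\varepsilon)$.

For $1<\varepsilon\le N/(2k)$ put $j=\lfloor\varepsilon/\log2\rfloor-1$ and $N'=N-j$. Then $0\le j\le0.73N/k$, so $(N'/N)^k\ge0.27$ by Bernoulli's inequality. For large $N$, the dimension $d'$ of the $k$-interaction family on $N'$ variables thus satisfies $d'\ge d/4$ and $\log d'\ge\frac12\log d$.

Apply Theorem 6 with $\delta=1$ to the marginal $p'$ of $p$ on the first $N'$ variables, obtaining $q'$. Multiply each component of $q'$ by the uniform distribution on the other $j$ variables. This gives a mixture $q$ of elements of $\overline{\mathcal E^k}$ with
$$p(x)\le p'(x')\le2q'(x')=2^{j+1}q(x)\le e^\varepsilon q(x),$$
where $x'$ denotes the first $N'$ entries of $x$. Since $2^{-j}\le4e^{-\varepsilon}\le4\rho(\varepsilon)$, the number of components is at most an absolute constant times $2^N\rho(\varepsilon)/(d\log d)$. This is the required bound, because $\rho(\varepsilon)<\log d$ in this range. □

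The theorem can also be read with $m$ given.

**Corollary 10.** *Let $k\ge2$, $N\ge N_0(k)$ and $2^Ne^{-N/(2k)}\le m\le2^N/(d\log d)$. Then, with an absolute implied constant,*
$$\sup_{p\in\overline{\mathcal P}}\ \inf_{q\in\mathcal M^k_m}D(p\|q)=\log\frac{2^N}{m\,d\log d}+O(1).$$

*Proof of Corollary 10.* Call the logarithm on the right $\varepsilon^*$. Then $0\le\varepsilon^*\le N/(2k)-\log d$. By Theorem 8 the left side is at least $\varepsilon^*-\log17$.

Take a constant $c\ge1$ with $e^c\ge2c_2$. For large $N$, Theorem 9 applies to $\varepsilon=\varepsilon^*+c$. Since $\rho(\varepsilon)\le2e^{-\varepsilon}$, it gives $m_k(N,\varepsilon)\le m$. □

In this range, the worst-case error of $\mathcal M^k_m$ is smaller by at least $\log\log d-O(1)$ than that of any exponential family with the same number $m(d+1)-1$ of parameters. This follows from the bound of Rauh (2013) quoted in the introduction.

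### Mixtures containing higher order models

Montúfar (2010) also asked how large $m$ must be for $\mathcal M^k_m$ to contain the $l$-interaction family. Theorem 6 bounds the ratio $p/q$ from one side. We now show that a bound from both sides, however weak, removes the saving of $\log d$, already for targets of order $k+1$.

**Theorem 11. (One more order of interaction)** *Let $1\le k<N$ and $1\le\kappa<\infty$. Suppose that every $p\in\mathcal E^{k+1}$ has some $q\in\mathcal M^k_m$ with $p/\kappa\le q\le\kappa p$. Then $m\ge2^N/(d+1)$.*

*Proof of Theorem 11.* For each $\mathcal Y\subseteq\mathcal X$, the functions $f\in I_{k+1}$ with $f|_{\mathcal Y}\in I_k|_{\mathcal Y}$ form a linear subspace of $I_{k+1}$. Choose $f$ outside those of the finitely many subspaces that are proper.

Let $p_\lambda\propto e^{\lambda f}$, and let $q_\lambda$ be its approximation. As $p_\lambda>0$, a small perturbation lets us assume $q_\lambda=\sum_{j=1}^me^{g_j}$ with $g_j\in I_k$, at the cost of doubling $\kappa$. Partition $\mathcal X$ into sets $\mathcal Y_1,\dots,\mathcal Y_m$ according to the largest summand. On $\mathcal Y_j$ we have
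$$|\log p_\lambda-g_j|\le\log(2\kappa m).$$
Thus $f|_{\mathcal Y_j}$ is within uniform distance $\log(2\kappa m)/\lambda$ of $I_k|_{\mathcal Y_j}$.

Some partition occurs for a sequence $\lambda\to\infty$. For that partition $f|_{\mathcal Y_j}\in I_k|_{\mathcal Y_j}$, and the choice of $f$ gives $I_{k+1}|_{\mathcal Y_j}=I_k|_{\mathcal Y_j}$. This space contains the constants and is closed under multiplication by every coordinate, so it is all of $\mathbf R^{\mathcal Y_j}$. Hence $|\mathcal Y_j|\le\dim I_k=d+1$ for every $j$. □

Together with the case $\delta=0$ of Theorem 6, this gives:

**Corollary 12.** *Let $k\ge2$, $N\ge N_0(k)$ and $k<l\le N$. The smallest $m$ with $\mathcal M^k_m\supseteq\mathcal E^l$ lies between $2^N/(d+1)$ and $42\cdot2^N/d$.*

## 4 Concluding Remarks

For fixed $k\ge2$ and large $N$ we have obtained the following:

- The number of $k$-interaction components needed for worst-case divergence $\varepsilon\le N/(2k)$ is determined up to absolute constants (Theorem 9). For fixed $\varepsilon>0$ it is smaller than the number needed for exact representation by a factor of order $\log d$.
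- Representing $\mathcal E^{k+1}$ exactly costs as many components as representing all distributions, up to an absolute constant (Corollary 12).

Some limitations and questions remain:

- We have not optimized the constants, and $N_0(k)$ is very large. Does $m_k(N,\varepsilon)\,d\log d/2^N$ converge for fixed $k\ge2$ and $\varepsilon>0$?
- The assumption $k\ge2$ enters through Lemma 1. It cannot be dropped from Theorem 9, because $m_1(N,0)=2^{N-1}$.
- Theorem 8 allows $k$ to grow with $N$, but our upper bound does not. We do not know whether the formula persists for $k$ proportional to $N$.

## Appendix

This appendix contains the proofs of Lemma 3 and Proposition 5.

*Proof of Lemma 3.* Mark each of the $H=\binom Ck$ subsets of size $k$ independently with probability $1/2$. Form a graph on these subsets by joining $T$ and $T'$ if they are disjoint and are exactly the marked $k$-subsets of $T\cup T'$. Every matching in this graph is a collection of pairs with the required property. Let $\nu$ be the largest size of a matching over all markings.

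Let $Z$ be the number of edges, and put $Y=\sum_T\deg(T)^2$. Order the edges at random, and keep those that precede all adjacent edges. This produces a matching, as in the Caro–Wei bound. If $Z>0$, taking its expected size and applying the Cauchy–Schwarz inequality gives
$$\nu\ge\sum_{\text{edges }TT'}\frac1{\deg T+\deg T'}\ge\frac{Z^2}Y .$$
So $Z^2\le\nu Y$ for every marking, and hence $\nu\ge(\mathbf EZ)^2/\mathbf EY$.

Let $C\to\infty$, and put $\omega=2^{-\binom{2k}k}$. Two disjoint sets are adjacent with probability $\omega$, so $\mathbf EZ=(\frac12+o(1))\,\omega H^2$.

All but $o(H^3)$ triples $(T,T',T'')$ are pairwise disjoint. For such a triple, $T$ is the only common $k$-subset of $T\cup T'$ and $T\cup T''$. Thus both $TT'$ and $TT''$ are edges with probability $2\omega^2$, and $\mathbf EY=(2+o(1))\,\omega^2H^3$. We conclude that $\nu\ge(\frac18-o(1))H$. □

*Proof of Proposition 5.* Throughout, $k$ is fixed and $N\to\infty$. Implied constants may depend on $k$, but not on $\mathcal W$. Sets whose size is a power of two are identified with binary cubes.

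**Step 1: the inputs.** Take $C_0\ge5k(k+2)$ as in Lemma 3. Let $n$ be the largest power of two not exceeding $N/(2C_0)$, and put $C=\lfloor N/n\rfloor-1$. Then
$$C_0\le C\le4C_0,\qquad N-2n\le Cn\le N-n .$$
Let $E$ be the largest power of two not exceeding $\frac19\binom Ck$, and fix pairs $(T_u,T'_u)$, $u\in[E]$, from Lemma 3. Put
$$h=\lfloor\tfrac18\log_2n\rfloor,\qquad h'=\lfloor h/2\rfloor,\qquad n'=n/8^h .$$
An address is a tuple
$$a=(u,j_1,S_1,\dots,j_k,S_k),\qquad u\in[E],\quad j_i\in[n'],\quad S_i\subseteq[3h].$$
Thus $|\mathcal A|=En^k\le\binom{Cn}k\le d$. In the other direction,
$$|\mathcal A|\ge\frac{(N-(k+2)n)^k}{18\,k!}\ge\frac{N^k}{18\,k!}\Big(1-\frac{k(k+2)}{2C_0}\Big)\ge\frac{N^k}{20\,k!}\ge\frac d{21},$$
where the last inequality holds for large $N$.

Let $\mathcal S$ consist of the tuples $s=(s_1,\dots,s_k)$ with $s_i\in\{0,1\}^{h'}$. Then
$$\log K=kh'\log2=\big(\tfrac1{16}+o(1)\big)\log d,$$
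so $K\ge d^{1/17}$. Also $|\mathcal W|=O(\log N)$.

By Chebyshev's estimate there are more than $k2^{h'}$ primes below $2^h$. Choose injective maps $\pi_1,\dots,\pi_k$ from $\{0,1\}^{h'}$ into disjoint sets of such primes. By unique factorization,
$$P(s):=\pi_1(s_1)\cdots\pi_k(s_k)$$
is injective on $\mathcal S$.

**Step 2: the circuit.** For each $\gamma\in[C]$ define a register, as a function of the input, by
$$(\hat j_\gamma,\hat S_\gamma,\hat t_\gamma)=\begin{cases}(j_i,S_i,\pi_i(s_i))&\text{if $\gamma$ is the $i$-th smallest element of }T_u,\\(j_i,S_i,1)&\text{if $\gamma$ is the $i$-th smallest element of }T'_u,\\(1,\emptyset,0)&\text{if }\gamma\notin T_u\cup T'_u.\end{cases}$$
The circuit computes the following.

(a) The binary digits of all $\pi_i(s_i)$, using $O(h2^{h'})$ gates. Then the $O(\log N)$ bits of the registers. Each of these is a function of the $O(1)$ bits of $u$ and at most $k$ other wires, so it costs $O(1)$ gates.

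(b) For each $\gamma$, the value $\zeta(\hat S_\gamma,\hat t_\gamma)$ of every Boolean function $\zeta$ of Lemma 2, using $O(8^h\cdot16^h)=O(n^{7/8})$ gates. Also the indicators $\mathbb 1[\hat j_\gamma=j]$, using $O(n')=o(n)$ gates.

(c) All products $\mathbb 1[\hat j_\gamma=j]\,\zeta(\hat S_\gamma,\hat t_\gamma)$, with one gate each. Their number is at most
$$Cn'\big(8^h+h(27/4)^h\big)=Cn+o(n).$$

(d) For each $i\in[k]$, the indicators of all values of $(S_i,s_i,w)$, using $O(8^h2^{h'}|\mathcal W|)=o(n)$ gates.

There are $O(\log N)$ input bits. So the size is at most $Cn+o(n)\le N$.

**Step 3: functions in $V$.** Multiplying $k$ wires from (d) shows that $V$ contains every function of $(S_1,\dots,S_k,s,w)$.

Fix an address $a^*=(u^*,j_1^*,S_1^*,\dots,j_k^*,S_k^*)$, and let $\gamma_1<\dots<\gamma_k$ be the elements of $T_{u^*}$. Define
$$\Phi_{a^*}:=\prod_{i=1}^k\mathbb 1[\hat j_{\gamma_i}=j_i^*]\ \Lambda_{S_i^*}(\hat S_{\gamma_i},\hat t_{\gamma_i}).$$
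Define $\Psi_{a^*}$ in the same way, with $T'_{u^*}$ in place of $T_{u^*}$. Each factor is a linear combination of wires from (c). Hence $\Phi_{a^*},\Psi_{a^*}\in V$.

Evaluate these functions at an input with address $a$. If $u\ne u^*$, then by Lemma 3 each of $T_{u^*}$ and $T'_{u^*}$ has an element $\gamma$ outside $T_u\cup T'_u$. There $\hat t_\gamma=0$, so both functions vanish by Lemma 2. If $u=u^*$, then
$$\Phi_{a^*}=\prod_i\mathbb 1[j_i=j_i^*]\,\Lambda_{S_i^*}(S_i,\pi_i(s_i)),\qquad\Psi_{a^*}=\prod_i\mathbb 1[j_i=j_i^*]\,\Lambda_{S_i^*}(S_i,1).$$
In particular, $\Phi_{a^*}$ depends only on $(a,s)$, and $\Psi_{a^*}$ depends only on $a$.

Write $a^*\preceq a$ if $u^*=u$, and $j_i^*=j_i$ and $S_i^*\subseteq S_i$ for all $i$. This is a partial order. By Lemma 2,
$$\Phi_{a^*}(a,s)=\Psi_{a^*}(a)=0\ \text{ unless }a^*\preceq a,\qquad\Phi_a(a,s)=P(s),\qquad\Psi_a(a)=1.\tag{4}$$
The matrix $(\Psi_{a^*}(a))$ is therefore triangular with unit diagonal. Consequently $V$ contains every function of $a$.

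**Step 4: the selection.** Let $\sigma:\mathcal A\to\mathcal S$ be given, and write $|a|=\sum_i|S_i|$. For $\lambda>0$ put
$$F_\lambda(a,s):=\lambda^{|a|}P(s)^2-2\sum_{a^*\in\mathcal A}\lambda^{|a^*|}\,P(\sigma(a^*))\,\Phi_{a^*}(a,s).$$
The first term is a function of $(S_1,\dots,S_k,s)$, so $F_\lambda\in V$.

If $a^*\preceq a$ and $a^*\ne a$, then $|a^*|<|a|$. Hence (4) gives
$$\lim_{\lambda\to\infty}\lambda^{-|a|}F_\lambda(a,s)=\big(P(s)-P(\sigma(a))\big)^2-P(\sigma(a))^2 .$$
As $P$ is injective, the right side has its unique minimum over $s$ at $\sigma(a)$. There are finitely many pairs $(a,s)$, so we can fix $\lambda$ such that, for every $a$, the unique minimizer of $F_\lambda(a,\cdot)$ is $\sigma(a)$.

Since $V$ contains all functions of $a$,
$$F(a,s):=F_\lambda(a,s)-F_\lambda(a,\sigma(a))$$
belongs to $V$. It is non-negative and vanishes exactly when $s=\sigma(a)$.

If $\mu$ and all $\tau_s$ are strictly positive, then for every $\beta$ the function
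$$\log\mu(a)+\log\tau_s(w)-\beta F(a,s)$$
belongs to $V$. As $\beta\to\infty$, the corresponding elements of $\mathcal E_V$ converge to (1). Arbitrary $\mu$ and $\tau_s$ are limits of strictly positive ones, and $\overline{\mathcal E_V}$ is closed. □

## References

Bshouty, N. H. (2009). Optimal algorithms for the coin weighing problem with a spring scale. *Proceedings of COLT 2009*.

Cantor, D. G. & Mills, W. H. (1966). Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18, 42–48.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212, 349–363.

Lindström, B. (1965). On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8, 477–490.

Lupanov, O. B. (1958). A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1, 120–140.

Montúfar, G. (2010). Mixture decomposition of distributions using a decomposition of the sample space. *Max Planck Institute for Mathematics in the Sciences*, Preprint 39/2010.

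Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49, 23–39.

Montúfar, G. & Morton, J. (2017). Dimension of marginals of Kronecker product models. *SIAM Journal on Applied Algebra and Geometry*, 1, 126–151.

Montúfar, G., Rauh, J. & Ay, N. (2011). Expressive power and approximation errors of restricted Boltzmann machines. *Advances in Neural Information Processing Systems*, 24, 415–423.

Montúfar, G., Rauh, J. & Ay, N. (2013). Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268.

Rauh, J. (2013). Optimally approximating exponential families. *Kybernetika*, 49. arXiv:1111.0483.

Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 71–74.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 175–186.
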